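# String-Stable Platoons Under Denial of Service: The Longest Tolerable Outage and the Shortest Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a homogeneous linear platoon under Cooperative Adaptive Cruise Control (CACC), with a fixed time gap $h$ and a fixed proportional-derivative radar loop. We optimize over all receivers, that is, all rules that turn delivered data into a feedforward signal. We determine the threshold $T^*$ on the length of Denial-of-Service (DOS) outages compatible with $\mathcal L_2$-gain one and bounded spacing error. A single hybrid receiver tolerates every pattern of shorter outages. The threshold is infinite exactly when the radar loop alone is string stable.

When that loop is strictly string stable and the link is ideal outside the attack, a different limit appears. To leading order, recovery from an outage of length $T$ must take $T/(k_ph^2(k_ph^2-2))$, where $k_p$ is the proportional gain, and our receiver attains this time. In the same setting, every receiver with bounded recovery time lets one outage per link amplify the peak commanded acceleration by a power of the platoon length. This includes holding the last packet and falling back on the radar loop. For large $h$, a receiver with linear recovery time bounds the peaks uniformly in the platoon length and in the attack.

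## I. Introduction

### A. Background

CACC adds a transmitted feedforward signal to the radar feedback of Adaptive Cruise Control (ACC) [2]. A jammer can remove this signal. Merco, Ferrante and Pisu [1] asked how many successive packet dropouts a platoon can sustain while remaining string stable. They fixed a zero-order hold, tuned the gains with sufficient matrix inequalities, and certified a gain of $\sqrt{1+\epsilon}$ per vehicle.

This leaves two questions. What is the true limit, over all ways of using the packets? And what should a platoon do when attacks have no known maximum length?

A natural answer to the second question is to run a string-stable ACC during the attack and resume CACC afterwards. We show that resuming is itself a source of string instability. A vehicle that follows an accelerating predecessor by radar builds up a spacing error. Removing that error takes acceleration, and the jammer decides when each vehicle removes it.

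### B. Related Work

Sufficient conditions for string stability under bounded DOS attacks appear in [1], [3]. Fallback and switching strategies are studied in [4]–[6]. String stability in $\mathcal L_2$ and $\mathcal L_\infty$ is discussed in [7]. The description of DOS by intervals without communication follows [8].

The closest work on the design side is Mirkin's [9], which solves $H^\infty$ problems under unknown intermittent sampling. From it we take the idea of resetting an auxiliary system at each delivery, and our test for $T^*$ is a finite-horizon test of the same kind. String stability is a critical case, because the gain at zero frequency is exactly one. Resetting alone then leaves an undamped spacing error. Our timer removes this error without increasing the gain.

Our amplification result uses the anomalous self-similar decay known for Barenblatt's equation [10] and for controlled martingales [11], [12]. Self-similar test functions for a discrete scheme are used in [12], together with a comparison principle. A platoon has no comparison principle in general, so we use a duality argument.

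### C. Contributions

The gains and the time gap are fixed throughout. During an outage, new radar data act only through the proportional-derivative (PD) loop.

- **Longest outage (Theorem 1).** We find the exact threshold $T^*$ over all receivers, including nonlinear and time-varying ones. This covers the periodic network of [1].
- **Shortest recovery (Theorem 2).** For a strictly string-stable radar loop and an otherwise ideal link, the shortest recovery time is asymptotically proportional to the outage. We find the exact constant.
- **Amplification along the platoon (Theorem 3).** In the same setting, bounded recovery time makes peaks grow polynomially with the platoon length. Corollary 1 proves this growth for the sampled controller of [1].
- **Uniform peak bound (Theorem 4).** For large $h$, recovery time $T$ suffices for a peak bound that is uniform in the platoon length and tolerates summable disturbances. By Theorem 3, order $T/\sqrt{\log T}$ is necessary.

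Section II gives the model, Section III the controller and the problem, Section IV the results, and Section V two examples.

### D. Notation

A transfer function in $s$ also denotes its causal operator with zero initial state. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $\mathcal L_2$ norm and pairing, and $\|\cdot\|_\infty$ for the peak norm. The constant function one is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of $S$. Positive constants $c,C$ may change from line to line. They do not depend on the outage length, the recovery time or the vehicle index.

## II. Modeling

### A. Platooning Dynamics

Let $q_i,v_i,a_i$ be the deviations of the position, speed and acceleration of vehicle $i$ from steady cruising. Unless stated otherwise, all signals vanish for $t\le0$. As in [1], the spacing error is $e_i=q_{i-1}-q_i-hv_i$, and

$$\tau\dot a_i+a_i=u_i,\qquad h\dot u_i+u_i=\omega_i,\qquad \omega_i=k_pe_i+k_d\dot e_i+f_i+n_i. \tag{1}$$

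The last equation holds for $i\ge1$, and the leader's input $\omega_0$ is free. The signal $f_i$ is the feedforward. The disturbance $n_i$, which can represent radar noise, is zero unless mentioned.

We assume $\tau,h>0$ and that $\rho(s)=\tau s^3+s^2+k_ds+k_p$ is Hurwitz. Set

$$H=\frac1{hs+1},\qquad E=\frac{\tau s+1}{\rho},\qquad \kappa=E(0)=\frac1{k_p},\qquad \varepsilon_i=e_i+\tau\dot e_i .$$

Then

$$\ddot\varepsilon_i=u_{i-1}-\omega_i,\qquad \varepsilon_i=E(u_{i-1}-f_i-n_i). \tag{2}$$

Ideal CACC has $f_i=u_{i-1}$, so $e_i=0$ and $u_i=Hu_{i-1}$. ACC has $f_i=0$, so $u_i=\Gamma u_{i-1}$ with $\Gamma=H(1-s^2E)$. Define

$$h_{\rm ACC}^2=\max_{\varpi\ge0}\big(2\,\Re E(j\varpi)+\varpi^2|E(j\varpi)|^2\big)\ \ge\ 2\kappa .$$

ACC is string stable if and only if $h\ge h_{\rm ACC}$. We call it *strictly* string stable if $h>h_{\rm ACC}$. In that case $|\Gamma(j\varpi)|<1$ for all $\varpi\neq0$.

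### B. Communication Network and DOS Attacks

The attacker chooses a *pattern* for each link. A pattern is the set $\mathcal D\subset[0,\infty)$ of delivery times. It contains $0$ and is a locally finite union of points and closed intervals. The components of its complement are *gaps*, and $\ell(t)$ is the last delivery time not after $t$. Two cases are of special interest.

- In the *periodic network* of [1], $\mathcal D\subset T_s\mathbb N_0$. A burst of $\Delta$ dropouts is a gap of length $(\Delta+1)T_s$.
- A *single-gap pattern* is $\mathcal D=[0,\infty)\setminus(\alpha,\alpha')$. The link is ideal outside one attack.

### C. Receivers

A *receiver* is any map that determines $f_i(t)$ from the pattern and from the restriction of $(u_{i-1},n_i)$ to $[0,\ell(t)]$, with $f_i$ locally square integrable. It may therefore use every signal of the link, radar included, up to the last delivery. Our lower bounds hold even if it knows the pattern in advance. The receivers we construct use only the past of the pattern.

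## III. Controller Outline and Problem Formulation

### A. Change of Coordinates

Fix a link and write $u=u_{i-1}$, $\varepsilon=\varepsilon_i$ and $y=\dot\varepsilon$. Define

$$d=y+\varepsilon/h,\qquad z=\dot d,\qquad \zeta=u-\varepsilon/h^2,\qquad w=h\dot\zeta .$$

Since $\omega_{i-1}=u+h\dot u$ and $\omega_i=u-\dot y$, expansion gives

$$Q:=\dot y^2+2\dot uy-h^2\dot u^2=z^2-w^2-\frac{d}{dt}\frac{y^2}{h}=\omega_i^2-\omega_{i-1}^2+\frac d{dt}(2uy+hu^2). \tag{3}$$

Let $x=(e_i,\dot e_i,\ddot e_i)$. Substituting $u=\zeta+\varepsilon/h^2$ in (1) and (2) gives

$$\ddot\varepsilon=\varepsilon/h^2-k_pe_i-k_d\dot e_i+\zeta-f_i .$$

This defines constant matrices $\mathsf A,\mathsf B,\mathsf C$ with

$$\dot x=\mathsf Ax+\mathsf B(\zeta-f_i),\qquad z=\mathsf Cx+\zeta-f_i. \tag{4}$$

The transfer function of (4) is $hs\Phi(s)$, where

$$\Phi=\frac{(hs+1)E}{h^2-E}=\frac{(hs+1)(\tau s+1)}{h^2\rho(s)-\tau s-1}.$$

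Let $\Phi_T$ be the operator $\Phi$ on $\mathcal L_2[0,T]$. Define

$$T^*=\sup\{T:\|\Phi_T\|<1\},$$

and, for $T<T^*$,

$$G_T=(I-\Phi_T\Phi_T^*)^{-1},\qquad \Theta(T)=\langle\mathbf 1,G_T\mathbf 1\rangle,\qquad R^*(T)=\Theta(T)-T .$$

**Lemma 1.**

(a) *The norm $\|\Phi_T\|$ is continuous and strictly increasing in $T$, and $T^*>0$.*

(b) *$T^*=\infty$ if and only if $h\ge h_{\rm ACC}$. If $h>h_{\rm ACC}$, then $\Phi$ is stable with $H^\infty$ norm less than one.*

(c) *For $T<T^*$ and $b\in\mathcal L_2[0,T]$,*

$$\sup_w\big(\|\Phi_Tw+b\|^2-\|w\|^2\big)=\langle b,G_Tb\rangle. \tag{5}$$

*The function $R^*$ is positive, continuous and nondecreasing on $(0,T^*)$.*

*Proof.* (a) The operator $\Phi_T$, extended by zero, is continuous in $T$ in Hilbert–Schmidt norm and vanishes at $T=0$. It is nonzero for $T>0$, because its impulse response starts at $1/h$. Its norm is clearly nondecreasing.

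Suppose $\|\Phi_T\|=\|\Phi_{T'}\|$ with $T<T'$. Delaying a maximizing input of $\Phi_T$ by any amount in $[0,T'-T]$ gives a maximizing input of $\Phi_{T'}$. These inputs are linearly independent eigenvectors of $\Phi_{T'}^*\Phi_{T'}$ for one nonzero eigenvalue. This contradicts compactness.

(b) At $s=j\varpi$,

$$|h^2-E|^2-|(hs+1)E|^2=h^2\big(h^2-2\Re E-\varpi^2|E|^2\big).$$

If $h\ge h_{\rm ACC}$, then $\Re E\le h^2/2$ on the imaginary axis, and hence in the right half-plane. So $\Phi$ is stable with norm at most one, and (a) gives $T^*=\infty$. Since $\Phi$ is strictly proper, its norm is less than one if $h>h_{\rm ACC}$. Conversely, $T^*=\infty$ makes $\Phi$ a contraction on $\mathcal L_2[0,\infty)$, and the identity gives $h\ge h_{\rm ACC}$.

(c) Completing the square proves (5). In particular,

$$R^*(T)=\sup_w\int_0^T\big((\Phi w)^2+2\Phi w-w^2\big).$$

This is positive because $\Phi_T^*\mathbf 1\neq0$. It is nondecreasing because $w$ can be delayed. Continuity follows from that of $\Phi_T$. ∎

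### B. Proposed Networked Controller

The receiver treats $d$ as a debt and repays it at the rate $r=d/g$, where $g$ is a timer. Fix $\theta_0\in(0,T^*)$ and start with $g=g_0:=\Theta(\theta_0)$. A packet carries $u_{i-1}$ and $a_{i-1}$. Together with on-board data, it determines $x$, $\zeta$ and $d$.

For a timer value $g$, let $\theta$ solve $\Theta(\theta)=g$. Set $b_g=G_\theta\mathbf 1$ and

$$p_g=b_g-\Phi\,\Phi_\theta^*b_g ,$$

where $b_g$ and $\Phi_\theta^*b_g$ are extended by zero beyond $\theta$. Thus $p_g=1$ on $[0,\theta]$, and afterwards $p_g$ is a free response of $\Phi$.

The receiver follows three rules.

1. **On an interval of deliveries,** set $f_i=\mathsf Cx+\zeta+d/g$. The timer decreases at unit rate until it reaches $g_0$.

2. **On a gap starting at $\alpha$,** freeze $g$ and $r=d(\alpha)/g$, and set
$$f_i=\mathsf C\hat x+\zeta(\alpha)+r\,p_g(t-\alpha),\qquad \dot{\hat x}=\mathsf A\hat x+\mathsf B(\zeta(\alpha)-f_i),\qquad \hat x(\alpha)=x(\alpha).$$

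3. **At the end of a gap of length $T$,** reset the timer to
$$g^+=\max\{g-T,\ R^*(T),\ g_0\}.$$

Since $R^*\le\Theta$, the timer stays in the range of $\Theta$, and $\theta\ge\theta_0$.

On delivery intervals, $z=-r$. On a gap, $x-\hat x$ starts at zero and is driven by $\zeta-\zeta(\alpha)$. With time measured from $\alpha$, (4) therefore gives

$$z=\Phi w-r\,p_g. \tag{6}$$

### C. Problem Formulation

**Definition 1.** A receiver is *string stable* on a family of patterns if the following hold for each pattern and every $\omega_{i-1}\in\mathcal L_2$.

- (P1) $\|\omega_i\|\le\|\omega_{i-1}\|$.
- (P2) If the gap lengths are bounded, then $\|\varepsilon_i\|_\infty\le B\|\omega_{i-1}\|$, with $B$ independent of $\omega_{i-1}$.

Property (P1) is the gain requirement of [1] for a platoon starting in equilibrium. Property (P2) excludes a vehicle that simply stops following.

**Definition 2.** A receiver has *recovery time* $R(T)$ if there is a constant $B$, independent of $T$, with the following property. For every single-gap pattern with $\alpha'-\alpha\le T$, every bounded $u_{i-1}$, every bounded $n_i$ supported in $[\alpha,\alpha']$, and all $t$,

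$$|\varepsilon_i(t)|\le B\big(\|u_{i-1}\|_\infty+\|n_i\|_\infty\big)\,e^{-\max\{t-\alpha'-R(T),\,0\}/B}. \tag{7}$$

By (2), this holds whenever $|f_i|\le C\|u_{i-1}\|_\infty$ and $f_i=u_{i-1}$ from time $\alpha'+R(T)$ onward. Holding the last value and falling back to $f_i=0$ both have $R=0$. Adding a fixed dwell time or a fixed blending ramp gives a bounded $R$.

Under either definition, zero input forces $f_i\equiv0$. Hence:

> (Z) If $u_{i-1}$ and $n_i$ vanish up to the start of a gap, then $f_i$ vanishes up to the end of that gap.

**Definition 3.** A platoon is *uniformly peak stable* if

$$\|u_i\|_\infty\le C\Big(\|\omega_0\|_\infty+\sum_j\|n_j\|_\infty\Big)$$

with one constant $C$ for all $i$, all platoon lengths and all patterns.

**Problem 1.** Find the longest gaps compatible with string stability. When gaps of every length can be tolerated, find the shortest recovery time compatible with Definition 1, and with Definition 3.

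## IV. Controller Design and Its Limits

### A. The Longest Tolerable Outage

**Theorem 1.**

(i) *The receiver of Section III-B satisfies (P1) on every pattern whose gaps are shorter than $T^*$, and on every pattern if $T^*=\infty$. If all gaps have length at most $\bar T<T^*$, then*

$$\|e_i\|_\infty\le\|\varepsilon_i\|_\infty\le h\sqrt{\max\{g_0,R^*(\bar T)\}}\;\|\omega_{i-1}\| .$$

*In that case $e_i(t)\to0$ from any initial state, for every $\omega_{i-1}\in\mathcal L_2$.*

(ii) *If $T>T^*$, no receiver is string stable on a pattern with bounded gap lengths whose first gap is $(0,T)$.*

*In the periodic network, $\Delta$ successive dropouts are therefore tolerable if $(\Delta+1)T_s<T^*$, and are not if $(\Delta+1)T_s>T^*$. Every $\Delta$ is tolerable if and only if $h\ge h_{\rm ACC}$.*

*Proof.* (i) We show that $V=d^2/g$ is a storage function for the supply $w^2-z^2$. On delivery intervals, $\dot d=-d/g$ and $\dot g\in\{-1,0\}$, so $\dot V\le-z^2$.

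Consider a gap of length $T$, and put $\Theta_1=\min\{\Theta(T),g\}$. If $T\le\theta$, then $p_g=\mathbf 1$ on the gap. If $T\ge\theta$, then $G_Tp_g=b_g$. In both cases,

$$\langle\mathbf 1,G_Tp_g\rangle=\langle p_g,G_Tp_g\rangle=\Theta_1 .$$

Let $d^+=rg+\int_0^Tz$ be the debt at the end of the gap, and let

$$\tilde g=R^*(T)+g-\Theta_1=\max\{g-T,R^*(T)\}\le g^+ .$$

For every real $\lambda$, (5) and (6) give

$$\begin{aligned}
\|z\|^2-\|w\|^2+2\lambda d^+&=\|z+\lambda\mathbf 1\|^2-\|w\|^2-\lambda^2T+2\lambda rg\\
&\le\lambda^2R^*(T)+2\lambda r(g-\Theta_1)+r^2\Theta_1\\
&=\lambda^2\tilde g+r^2g-(g-\Theta_1)(\lambda-r)^2 .
\end{aligned}$$

Choosing $\lambda=d^+/\tilde g$ yields $V^+-V\le\|w\|^2-\|z\|^2$.

Now sum over $[0,t]$. If $t$ lies in a gap, treat it as the end of that gap. With (3), we obtain

$$\int_0^t\omega_i^2+\frac{(y(t)+hu(t))^2}{h}+V(t)\le\int_0^t\omega_{i-1}^2. \tag{8}$$

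This proves (P1). For gaps of length at most $\bar T$, we have $g\le\max\{g_0,R^*(\bar T)\}$, so (8) bounds $d$. The spacing bound follows from $\dot\varepsilon+\varepsilon/h=d$.

For an arbitrary initial state, (8) holds with an added constant. So $\varepsilon$ is bounded and $\ddot\varepsilon=u-\omega_i\in\mathcal L_2$, which forces $y\to0$. Hence the $\mathcal L_2$ norms of $w$ and $z$ over a window of fixed length tend to zero as the window moves to infinity.

On delivery intervals $r=-z$. On a gap of length $T$, (6) gives $r^2\min\{T,\theta_0\}\le(\|w\|+\|z\|)^2$. Therefore $\int_t^{t+1}r^2\to0$. Since $r=d/g$ at the last delivery, $g$ is bounded, and $\dot d=z$, it follows that $d\to0$. Thus $e_i\to0$.

(ii) Suppose a string-stable receiver exists. By (Z), $f_i=0$ on $(0,T)$, so $z=\Phi w$ there. By Lemma 1, we can choose $w$ with $\|\Phi_Tw\|^2-\|w\|^2=1$. Through (4), this determines $u$ on $[0,T]$. By (3),

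$$\int_0^TQ=1-y(T)^2/h .$$

For $t>T$, let $y_0(t)=y(T)e^{-(t-T)/h}$ and $U=u(T)+y(T)/h$. Continue the input by

$$\dot u=y_0/h^2-(U/L)\,\mathbf 1_{[T,T+L]} .$$

Then $u$ eventually decays exponentially and $\|\omega_{i-1}\|=O(\sqrt L)$. Property (P1) gives $\dot y\in\mathcal L_2$, so $y=O(\sqrt t)$. Hence (3) gives $\int_0^\infty Q=\|\omega_i\|^2-\|\omega_{i-1}\|^2$.

By (P2), the terms containing $U/L$ contribute $O(L^{-1/2})$ to $\int_T^\infty Q$. Since $(\dot y+y_0/h)^2\ge0$, the remaining terms satisfy

$$\int_T^\infty\Big(\dot y^2+\frac{2y_0y-y_0^2}{h^2}\Big)\ge\int_T^\infty\Big(-\frac2h\frac{d}{dt}(yy_0)-\frac{2y_0^2}{h^2}\Big)=\frac{y(T)^2}h .$$

Thus $\int_0^\infty Q\ge1-O(L^{-1/2})$. For large $L$, this contradicts (P1). ∎

### B. The Shortest Recovery

**Theorem 2.** *Let $h>h_{\rm ACC}$, and put*

$$K^*=\frac1{k_ph^2\,(k_ph^2-2)} .$$

(i) *The receiver of Section III-B is string stable on all patterns and has recovery time $R^*(T)=K^*T+O(1)$.*

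(ii) *If a receiver satisfies (P1) on all single-gap patterns and has recovery time $R(T)$, then $R(T)\ge K^*T-O(\log T)$.*

*Proof.* (i) String stability is Theorem 1. In a single-gap pattern, $x=0$ before the gap. So $\hat x=0$ and $f_i=u(\alpha)$ on the gap. By (2), $|\varepsilon|$ and $|d|$ are at most $C(\|u\|_\infty+\|n_i\|_\infty)$ there. After the gap, $|d|$ does not increase. From time $\alpha'+R^*(T)$ onward, $\dot d=-d/g_0$. This gives (7).

Let $\gamma=1-\Phi(0)^2$. Since $\Phi$ is stable,

$$G_T^{-1}\mathbf 1=\gamma\mathbf 1+\varrho,\qquad |\varrho(t)|\le C\big(e^{-ct}+e^{-c(T-t)}\big).$$

Using $\gamma G_T\mathbf 1=\mathbf 1-G_T\varrho$ twice, we get

$$\Theta(T)=T/\gamma-\langle\mathbf 1-G_T\varrho,\varrho\rangle/\gamma^2=T/\gamma+O(1),$$

because $\|G_T\|$ is bounded by Lemma 1(b). Finally, $\Phi(0)=1/(k_ph^2-1)$, so $1/\gamma-1=K^*$.

(ii) We may assume $R(T)\le K^*T$. Use the gap $(0,T)$, and set

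$$R'=R(T)+B\log T,\qquad \lambda=(h^2-2\kappa)/\kappa .$$

Let $\dot u=1$ on $[0,T]$ and $\dot u=-\lambda$ on $[T,T+R']$. Then return $u$ linearly to zero over a time $T^2$.

By (Z) and (2), $\varepsilon(T)=\kappa T+O(1)$. Since $\|u\|_\infty=O(T)$, (7) gives $\varepsilon=O(1)$ from time $T+R'$ onward. Dropping $\dot y^2$ from $Q$ and using (P1), we obtain

$$0\ge\int_0^\infty Q\ge2\kappa(1+\lambda)T-h^2T-h^2\lambda^2R'-O(1).$$

Therefore

$$R'\ge\frac{(h^2-2\kappa)T}{h^2\lambda^2}-O(1)=K^*T-O(1).\qquad∎$$

### C. Amplification Along the Platoon

For time-varying links, a gain above one need not accumulate from vehicle to vehicle. We now show that fast recovery does cause unbounded growth.

Assume $h>h_{\rm ACC}$, and let $\sigma=\sqrt{h^2-2\kappa}$. The impulse responses of $H$ and $\Gamma$ have the same mean $h$, but their second central moments are $h^2$ and $\sigma^2$. A disturbance thus spreads more slowly under ACC. By timing the reconnections, the jammer uses this difference to focus it.

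**Lemma 2.** *There are $\nu\in(0,1)$, depending only on $k_ph^2$, and a positive $\psi\in C^1(\mathbb R)$ such that*

$$\big(h^2-2\kappa\mathbf 1_{\{\xi<\sigma\}}\big)\psi''+\xi\psi'+(1-\nu)\psi=0\qquad(\xi\ne\sigma). \tag{9}$$

*The function $\psi$ is smooth up to $\sigma$ from each side. It and its derivatives have Gaussian decay.*

*Proof.* For $\nu>0$, define

$$W_\nu(\xi)=\int_0^\infty r^{\nu-1}e^{-(\xi+r)^2/2}\,dr,\qquad \mu_\nu=W_{\nu+1}/W_\nu .$$

Differentiation and integration by parts give

$$-W_\nu'/W_\nu=\xi+\mu_\nu,\qquad W_\nu''+\xi W_\nu'+(1-\nu)W_\nu=0 .$$

With $\beta=\sigma/h$, set

$$\psi(\xi)=\frac{W_\nu(-\xi/\sigma)}{W_\nu(-1)}\quad(\xi\le\sigma),\qquad \psi(\xi)=\frac{W_\nu(\xi/h)}{W_\nu(\beta)}\quad(\xi\ge\sigma).$$

This function solves (9) and has the stated decay. Its derivative is continuous exactly when

$$\mu_\nu(-1)+\beta\mu_\nu(\beta)=1-\beta^2=\frac2{k_ph^2}. \tag{10}$$

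As $\nu\downarrow0$, the left side tends to zero, because $W_\nu\to\infty$. At $\nu=1$ it exceeds one, because $W_1'<0$ implies $\mu_1(-1)>1$. So (10) has a root in $(0,1)$. ∎

The next lemma uses only the kinematic relation in (2). It makes no assumption on the controller.

**Lemma 3.** *Let $R\ge0$, $\bar t\ge0$ and $k_0=\lceil(1+R)^2\rceil$. Let $L>k_0$ be an integer, and put*

$$N=L-k_0,\qquad \omega_0=\mathbf 1_{[\bar t,\,\bar t+\sqrt L]},\qquad t_i=\bar t+ih+\sigma\sqrt{L-i}.$$

*Suppose that $M=\max_{0\le i\le N}\|u_i\|_\infty$ is finite and that each $\varepsilon_i$ is bounded. Suppose also that $\varrho_i=\varepsilon_i-\kappa\mathbf 1_{\{t<t_i\}}u_{i-1}$ satisfies*

$$\sup_t\Big|\int_0^t\varrho_i\Big|\le\Lambda(1+R)M,\qquad 1\le i\le N. \tag{11}$$

*Then $M\ge c\,\big(\sqrt L/(1+R)\big)^\nu$, where $c$ depends only on $h$, $\kappa$ and $\Lambda$.*

*Proof.* Let $F(k,\xi)=k^{(\nu-1)/2}\psi(\xi/\sqrt k)$. By (9),

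$$F_k=\big(h^2/2-\kappa\mathbf 1_{\{\xi<\sigma\sqrt k\}}\big)F_{\xi\xi}. \tag{12}$$

Define

$$\varphi_i(t)=F(L-i,\ t-\bar t-ih),\qquad J_i=\langle u_i,\varphi_i-h\dot\varphi_i\rangle .$$

Test the equation $u_i+h\dot u_i=u_{i-1}-\ddot\varepsilon_i$ against $\varphi_i$. This is allowed because the signals are bounded and $\varphi_i\in W^{2,1}(\mathbb R)$. We obtain

$$J_i-J_{i-1}=\langle u_{i-1},Z_i\rangle-\langle\varrho_i,\ddot\varphi_i\rangle,\qquad Z_i=\varphi_i-\varphi_{i-1}+h\dot\varphi_{i-1}-\kappa\mathbf 1_{\{t<t_i\}}\ddot\varphi_i .$$

Write $k=L-i$ and $\xi=t-\bar t-ih$, so that $\varphi_{i-1}(t)=F(k+1,\xi+h)$. Taylor's formula and (12) give

$$Z_i=\int_0^1\big[F_k(k,\xi)-F_k(k+r,\xi)\big]dr+\int_0^hr\big[F_{\xi\xi}(k+1,\xi+r)-F_{\xi\xi}(k,\xi)\big]dr .$$

Both $F_k$ and $F_{\xi\xi}$ have the form $k^{(\nu-3)/2}\chi(\xi/\sqrt k)$. Here $\chi$ is piecewise smooth with at most one jump, and $\chi$ and $\chi'$ have Gaussian decay. Such a function has total variation $O(k^{(\nu-3)/2})$, so a bounded shift of $\xi$ changes it by $O(k^{(\nu-3)/2})$ in $\mathcal L_1$. Increasing $k$ by at most one changes its amplitude and scale by factors $1+O(1/k)$, which costs $O(k^{(\nu-4)/2})$ in $\mathcal L_1$. Thus $\|Z_i\|_{\mathcal L_1}\le Ck^{(\nu-3)/2}$.

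Integrating $\langle\varrho_i,\ddot\varphi_i\rangle$ by parts and using (11), we conclude that

$$|J_i-J_{i-1}|\le C(1+R)M\,k^{(\nu-3)/2}.$$

Since $\nu<1$ and $1+R\le\sqrt{k_0}$, these bounds sum over $k\ge k_0$ to at most $CMk_0^{\nu/2}$. Also $|J_N|\le CMk_0^{\nu/2}$, while

$$J_0=\langle\omega_0,\varphi_0\rangle=L^{\nu/2}\int_0^1\psi .$$

Hence $L^{\nu/2}\le CMk_0^{\nu/2}$. ∎

**Theorem 3.** *Let $h>h_{\rm ACC}$. Suppose all followers have recovery time $R(T)$ with a common constant $B$. Their receivers may differ. For all large $T$, each of the following occurs for some platoon length $N$, some leader input with $\|\omega_0\|_\infty=1$, and one gap of length at most $T$ per link.*

(i) *With no disturbances and $N\le T/h$,*

$$\max_{0\le i\le N}\|u_i\|_\infty\ge c\Big(\frac{\sqrt T}{1+R(T)}\Big)^{\nu}.$$

(ii) *With $\sum_i\|n_i\|_\infty\le1/T$ and $N\le T^2$,*

$$\max_{0\le i\le N}\|u_i\|_\infty\ge c\Big(\frac{T}{(1+R(T))\sqrt{\log T}}\Big)^{\nu}.$$

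*In particular, bounded recovery time allows an amplification of at least $cN^{\nu/2}$. Uniform peak stability requires $R(T)\ge cT/\sqrt{\log T}$ for large $T$.*

*Proof.* We use the leader input of Lemma 3 with $R=R(T)$, and we end the gap of link $i$ at $t_i$. For large $L$, we have $M\ge\|u_0\|_\infty\ge1/2$. This settles the case $L\le k_0$, so assume $L>k_0$.

(i) Take $\bar t=0$ and $L=\lfloor T/(2h)\rfloor$, and jam link $i$ on $(0,t_i)$. If $M=\infty$, there is nothing to prove.

By (Z), $\varrho_i=(E-\kappa)u_{i-1}$ before $t_i$. Its integral is $O(M)$, because $(E-\kappa)/s$ is stable and proper. After $t_i$, (7) gives $\int|\varrho_i|\le BM(R+B)$. So (11) holds and Lemma 3 applies.

(ii) We shorten the gaps by starting each one just ahead of the wave. Small disturbances keep each vehicle at rest until the link behind it is jammed.

*Step 1: a bound on $\Gamma$.* There is $C_0$ such that, for small $\lambda\ge0$,

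$$e^{\lambda h}\sup_\varpi|\Gamma(\lambda+j\varpi)|\le e^{C_0\lambda^2}. \tag{13}$$

Near $s=0$, this follows by taking real parts in $\log(e^{hs}\Gamma(s))=\sigma^2s^2/2+O(|s|^3)$. For $\varpi$ away from zero, $|\Gamma(j\varpi)|$ is bounded away from one, and (13) follows by uniform continuity.

*Step 2: the attack.* Take

$$\bar t=(C_0+7)\sqrt{L\log L},\qquad L=\lfloor c_1T^2/\log T\rfloor ,$$

and jam link $i$ on $((i-1)h,\,t_i)$. For small $c_1$, these gaps have length at most $T$. Put

$$P_i=k_pq_i+k_dv_i,\qquad n_i=-P_{i-1}\mathbf 1_{[0,ih]} .$$

Suppose vehicle $i-1$ is at rest on $[0,(i-1)h]$. Then $n_i$ is supported in $[(i-1)h,ih]$, and (Z) gives $f_i=0$ before $t_i$. By (1),

$$P_i=\Gamma\big(\mathbf 1_{\{t>ih\}}P_{i-1}\big)\qquad\text{on }[0,t_i]. \tag{14}$$

So vehicle $i$ is at rest on $[0,ih]$. By induction, (14) holds for all $i$.

*Step 3: the disturbances are small.* If some $\|u_i\|_\infty$ exceeds $L$, end the platoon at the first such vehicle. The claimed peak is then attained, and the estimates below involve only earlier vehicles. For those vehicles, $|P_i(t)|\le CL^3$ when $t\le\bar t+Lh$.

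Let $\lambda=\sqrt{(\log L)/L}$, and let $X_i$ be the $\mathcal L_2$ norm of $e^{-\lambda(t-\bar t-ih)}P_i(t)$ on $[0,\bar t+ih]$. Then $X_0=0$. Causality, Plancherel's theorem, (13) and (14) give

$$X_i\le e^{C_0\lambda^2}\big(X_{i-1}+CL^3\big).$$

The last term accounts for the extra interval of length $h$. Hence $X_i\le CL^{4+C_0}$.

We have $n_1=0$. For $i\ge1$, the Cauchy–Schwarz inequality in (14) gives

$$\|n_{i+1}\|_\infty\le C\|P_{i-1}\|_{\mathcal L_2[0,(i+1)h]}\le Ce^{-\lambda(\bar t-2h)}X_{i-1}\le CL^{-3}.$$

Thus $\sum_i\|n_i\|_\infty\le CL^{-2}\le1/T$.

*Step 4: conclusion.* If the platoon was not cut short, (11) follows as in (i). The disturbances add only $O(1)\le CM$ to its left side. Lemma 3 completes the proof. ∎

**Corollary 1.** *Let $h>h_{\rm ACC}$, and consider the zero-order-hold controller of [1] on the periodic network. For large $\Delta$, one burst of at most $\Delta$ dropouts per link can produce*

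$$\max_{i\le N}\|u_i\|_\infty\ge c\,\Delta^{\nu/2}$$

*with $\|\omega_0\|_\infty=1$, no disturbances, and $N\le C\Delta$.*

*Proof.* Take $R=0$, $\bar t=0$ and $L=\lfloor\Delta T_s/(2h)\rfloor$ in Lemma 3. Drop the packets of link $i$ sent in $(0,t_i)$. By (2), condition (11) holds if $\int(u_{i-1}-f_i)=O(M)$ over every run of whole periods after reconnection. This integral equals $\int\dot u_{i-1}S$, where $S(t)$ is the time to the next sampling instant.

For integers $l\ne0$, let $\varpi_l=2\pi l/T_s$ and

$$|v|_l=\sup_t\Big|\int_0^te^{-j\varpi_lr}v(r)\,dr\Big| .$$

For a stable proper rational $G$, the impulse response of $(G(s)-G(j\varpi_l))/(s-j\varpi_l)$ has $\mathcal L_1$ norm $O(1/|l|)$. Therefore

$$|Gv|_l\le|G(j\varpi_l)|\,|v|_l+C\|v\|_\infty/|l| .$$

Both $|\omega_0|_l$ and $|f_i|_l$ are $O(M/|l|)$, the latter because $f_i$ is constant on each period. Moreover, $u_i=\Gamma u_{i-1}+(H-\Gamma)f_i$ and $\sup_l|\Gamma(j\varpi_l)|<1$. By induction, $|u_i|_l\le CM/|l|$ uniformly in $i$. Since $s\Gamma$ and $sH$ are proper, $|\dot u_i|_l\le CM/|l|$ as well.

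The mean of $S$ contributes $O(M)$ to $\int\dot u_{i-1}S$. Its other Fourier coefficients are $O(1/|l|)$, so they contribute at most $CM\sum_l l^{-2}$. ∎

### D. A Uniformly Peak-Stable Receiver

Let $\tilde u$ agree with $u_{i-1}$ at delivery times and be linear across each finished gap. The *replay receiver* plays this record at up to double speed:

$$f_i(t)=\tilde u(\vartheta(t)),\qquad \vartheta(t)=\inf_{0\le r\le t}\big(\ell(r)+2(t-r)\big).$$

The clock $\vartheta$ is nondecreasing and 2-Lipschitz, and $\vartheta\le\ell$. So this receiver needs only the delivered values of $u_{i-1}$, as in [1]. After a single gap of length $T$, it catches up in time $T$. Its recovery time is therefore $R(T)=T$.

**Theorem 4.** *There is $h_0$, depending only on $\tau,k_p,k_d$, such that for $h\ge h_0$ the replay receiver satisfies (P1) on all patterns and makes the platoon uniformly peak stable. Without disturbances, $\|u_i\|_\infty\le2\|\omega_0\|_\infty$ for all $i$.*

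*Proof.* Constants in this proof do not depend on $h$.

We have $\|\dot f_i\|^2\le2\|\dot u_{i-1}\|^2$ and $y=E(\dot u_{i-1}-\dot f_i)$. Hence $\int Q\le(C-h^2)\|\dot u_{i-1}\|^2$. By (3), this proves (P1) for large $h$.

The peak bound is a discrete Schauder estimate. Define

$$[v]=\sup_{t\ne t'}\frac{|v(t)-v(t')|}{|(t-t')/h|^{1/2}},\qquad \eta_i=f_i-u_{i-1}.$$

Interpolation increases $[\cdot]$ by a factor of at most $3$, and the clock by a factor of at most $\sqrt2$. So $[\eta_i]\le6[u_{i-1}]$. Without disturbances, (2) gives

$$u_i=H^{i+1}\omega_0+\sum_{m=1}^iY_{i+1-m}\,\eta_m,\qquad Y_k=H^ks^2E. \tag{15}$$

We claim that, with $\delta=Ch^{-1/2}$ and $h\ge1$,

$$\|Y_kv\|_\infty\le\delta k^{-3/4}[v],\qquad \|hsY_kv\|_\infty\le\delta k^{-5/4}[v]. \tag{16}$$

The filter $s^2E$ is stable and proper, does not depend on $h$, and has zero static gain. Thus $\|s^2Ev\|_\infty\le Ch^{-1/2}[v]$. Since $hsH=1-H$, this proves (16) for $k\le5$.

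In time units of $h$, the kernel of $H^k$ is the Erlang density $\pi_k$, whose mean and variance both equal $k$. For $k\ge2$,

$$\pi_k'(t)=\Big(1-\frac t{k-1}\Big)\pi_{k-1}(t),\qquad \int\pi_k'=0 .$$

It follows that

$$\|hsH^kv\|_\infty\le C\min\{k^{-1/2}\|v\|_\infty,\ k^{-1/4}[v]\}.$$

For $k\ge6$, split $H^k$ into three factors of comparable order and put at most one derivative on each. Since $[Ev]\le C[v]$, this proves (16).

Now let $\|\omega_0\|_\infty=1$ and $X=\max_{i\le N}(i+1)^{1/4}[u_i]$. This is finite, because each $u_i$ is bounded and Lipschitz. The first term of (15) has peak at most one and seminorm at most $C(i+1)^{-1/4}$. Over a time $h\theta$, the sum in (15) changes by at most

$$C\delta X\sum_{m=1}^im^{-1/4}\min\{k^{-3/4},\theta k^{-5/4}\},\qquad k=i+1-m .$$

For $m\ge i/2$, use that the minima sum over $k$ to at most $C\theta^{1/2}$. For $m<i/2$, bound each minimum by $\theta^{1/2}/k\le2\theta^{1/2}/i$. The total is at most $C\delta X\theta^{1/2}(i+1)^{-1/4}$.

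So $X\le C+C\delta X$, which gives $X\le C$ for large $h$. Then

$$\|u_i\|_\infty\le1+C\delta\sum_{m=1}^im^{-1/4}(i+1-m)^{-3/4}\le1+C\delta\le2 .$$

Finally, a disturbance $n_j$ acts as the leader input $s^2En_j$ for the platoon headed by vehicle $j$. For fixed patterns the platoon is linear, so superposition gives Definition 3. ∎

## V. Numerical Results

We use $\tau=0.1$ s and $T_s=0.05$ s, as in [1]. The values below come from closed-form expressions.

**A time gap below $h_{\rm ACC}$.** For $h=0.7$ s and $(k_p,k_d)=(0.82,2.6)$, the method of [1] certifies $\Delta=5$. The impulse response of $\Phi$ is approximately

$$0.836\,e^{0.429t}+e^{-5.215t}\big(0.592\cos1.115t+4.277\sin1.115t\big).$$

It exceeds $1.2$ for all $t\ge0$ and stays below $1.52$ on $[0,1]$. The integrator has norm $2T/\pi$ on $\mathcal L_2[0,T]$, so $1<T^*<1.31$ s. With the same gains, our receiver tolerates $\Delta=19$ with gain at most one. No receiver tolerates $\Delta=26$.

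**A time gap above $h_{\rm ACC}$.** For $h=1.1$ s, the optimized value in [1] is $\Delta=9$. The gains $k_p=1.7$ and $k_d\approx4.986$ lie on the admissible curve C1 of that paper. For these gains,

$$(1+h^2\varpi^2)|\rho(j\varpi)|^2-k_p^2-k_d^2\varpi^2$$

has zero constant term and positive coefficients of $\varpi^2,\varpi^4,\varpi^6,\varpi^8$. Hence $h>h_{\rm ACC}$, and our receiver tolerates every $\Delta$.

On an otherwise ideal link, each second of a long outage then costs $K^*\approx8.5$ s of recovery. At $h=1.5$ s, the cost falls to about $0.14$ s.

## VI. Conclusion

For a fixed PD radar loop and a fixed time gap, the threshold on outage length is $T^*$, and one timer-based receiver handles every pattern below it. When the radar loop is strictly string stable, the constraint moves from the length of the outage to the speed of recovery. On an otherwise ideal link, gain one requires a recovery time asymptotic to at least $K^*T$, and that time is attained. Bounded recovery times allow peaks to grow without limit along the platoon, although both ACC and CACC are string stable.

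We have not settled outages of length exactly $T^*$, the factor $\sqrt{\log T}$ between Theorems 3 and 4, or uniform peak stability for $h_{\rm ACC}<h<h_0$. Fallbacks that change the time gap or add a radar-based estimator lie outside our model.
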